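# Even a Lazy Student Learns Features: Self-Distillation Amplifies Feature Learning in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-distillation, a network is repeatedly retrained from scratch on a mixture of its own predictions and the ground-truth targets, with weight $\alpha$ on the latter. Most of its theory concerns kernel methods, and is carried over to wide networks by appeal to the neural tangent kernel. In this paper, we determine when this is justified for networks whose tangent kernel changes by a relative amount $\delta$ during training. With $\ell_2$ regularization, the kernel prediction is accurate up to $O(\delta)$ for every architecture, all weights in $[0,1]$ and any number of steps. With early stopping, the equilibria of the procedure are within $O(\delta\log(1/\alpha))$ of the kernel prediction, and the threshold $\delta\log(1/\alpha)\asymp1$ is sharp. Beyond it, self-distillation can turn arbitrarily weak feature learning into full feature learning. For every $\delta>0$, we prove that randomly initialized two-layer networks whose kernel never moves by more than $\delta$ learn a low-rank target at the optimal rate. For rank one, this saves a factor of the order of the input dimension in sample size over every kernel method, and over the original teacher at any stopping time.

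## 1 Introduction

Knowledge distillation trains a student network on the outputs of a teacher network (Hinton et al., 2015). In self-distillation the two have the same architecture, and each student becomes the next teacher. No new data enter the procedure, and yet the students often generalize better than the first model (Furlanello et al., 2018).

The standard explanation comes from kernel ridge regression. Mobahi et al. (2020) showed that each step adds regularization. Borup and Andersen (2021) showed that keeping a weight $\alpha$ on the ground-truth targets limits this effect, so that infinitely many steps replace the regularization parameter $\lambda$ by $\lambda/\alpha$. Both papers motivate the setting by the Neural Tangent Kernel (NTK): a network whose tangent kernel barely changes during training, called a *lazy* network, behaves like a kernel method (Jacot et al., 2018; Chizat et al., 2019). Borup and Andersen leave a rigorous version of this connection for distillation as an open problem.

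The difficulty is that self-distillation amplifies small effects. It multiplies a small regularization by $1/\alpha$, and it might do the same to the small difference between a network and its linearization. We show that the answer depends on how the students are regularized. An $\ell_2$ penalty gives no amplification at all. Training for a fixed time, as in the experiments of Borup and Andersen, gives amplification by $\log(1/\alpha)$. The amplified difference is useful: a sequence of networks, each of which is almost a kernel method, can solve problems that no kernel method can solve.

## 2 Related Work

For ridge regression, the gains from self-distillation are now well understood, for one step (Das and Sanghavi, 2023; Dang et al., 2026) and for several (Pareek et al., 2024; Lecoiu et al., 2026). For fixed hyperparameters all of these estimators are linear in the targets, so they obey the lower bound that our networks break.

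Ji and Zhu (2020) study distillation for linearized wide networks. Dong et al. (2019) identify early stopping as a source of the teacher's dark knowledge, and use the NTK to analyze label refinement within one training run. Allen-Zhu and Li (2023) prove a gain from one step of self-distillation on multi-view data, for networks far from the kernel regime, and argue that this regime cannot explain distillation. Our networks stay in the kernel regime in every step.

The limitations of a single lazy run are also known, for quadratic targets (Ghorbani et al., 2019) and for low-rank matrices (Tu et al., 2024). The latter work is technically closest to ours. It shows that a lazy two-layer linear network fails to recover a low-rank matrix at every training time, while a smaller initialization succeeds. We use its self-consistent description of the training dynamics; see also Kunin et al. (2024). The kernel at the end of training has been studied by Long (2021) and Atanasov et al. (2022). Our proofs also borrow the expansion of the tangent kernel from Huang and Yau (2020), and the antiperiodic Fourier series of Matsubara (1955) from statistical physics.

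**Our Contributions** For networks whose tangent kernel changes by a relative amount $\delta$, we show that

- with $\ell_2$ regularization, the kernel theory of self-distillation holds up to an error $O(\delta)$, uniformly in the number of steps and in the weights,
- with early stopping, every equilibrium is a logistic spectral filter of the initial kernel up to $O(\delta\log(1/\alpha))$, the resulting threshold is sharp, and beyond it the same filter applies to the *learned* kernel,
- for every $\delta>0$, self-distillation with a constant weight $\alpha\in(0,1)$ makes two-layer networks learn rank-$k$ targets with risk of order $kd/n$, where kernel methods have risk of order $\min\{k,d^2/n\}$, and a similar separation holds for smooth odd activations such as $\tanh$.

All proofs are given in Appendix A.

**Notation** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Spaces of matrices carry the Frobenius inner product. For $B\succeq0$ let $\|v\|_B^2=v^\top Bv$. The $i$-th column of $M$ is $M_i$, and $\varsigma_i(M)$ is its $i$-th largest singular value. The letters $c,C$ denote positive constants that may change between occurrences. They are universal, except in Section 5 and its proof, where they may depend on the activation.

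## 3 Problem Setup

Let $y\in\mathbb R^N$ collect the ground-truth targets, and let $f(\theta)\in\mathbb R^N$ collect the outputs of a network on the training inputs. We assume that $f$ is $C^2$ with Jacobian $J(\theta)$. As usual, the output at initialization is subtracted, so that $f(\theta_0)=0$.

Put $y^{(0)}=y$. In step $\tau\ge1$ the network is trained from scratch on the targets
$$z^{(\tau)}=\alpha^{(\tau)}y+(1-\alpha^{(\tau)})\,y^{(\tau-1)},\qquad \alpha^{(\tau)}\in[0,1],$$
and $y^{(\tau)}$ denotes its outputs. This is equivalent to weighting two squared losses by $\alpha^{(\tau)}$ and $1-\alpha^{(\tau)}$. Step $1$ is ordinary training. A *run* on targets $z$ is one of the following.

- **(R) $\ell_2$ regularization.** Return a stationary point $\hat\theta$ of $\frac12\|f(\theta)-z\|^2+\frac\lambda2\|\theta-\theta_0\|^2$, where $\lambda>0$.
- **(E) Early stopping.** Follow the gradient flow $\theta_s$ of $\frac12\|f(\theta)-z\|^2$ for $0\le s\le t$, and return $\theta_t$. We write $K_s=J(\theta_s)J(\theta_s)^\top$.

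Given a kernel matrix $K\succeq0$, let $\bar z^{(\tau)}$ and $\bar y^{(\tau)}$ be the sequences obtained when each run is replaced by the corresponding kernel method. This is $z\mapsto K(K+\lambda I)^{-1}z$ for (R) and $z\mapsto(I-e^{-tK})z$ for (E).

### 3.1 Lazy Training

A matrix is *$\delta$-close* to $K$ if it equals $K^{1/2}(I+\Delta)K^{1/2}$ for some $\Delta$ with $\|\Delta\|\le\delta$. A run of (E) is *$\delta$-lazy* if every $K_s$ is $\delta$-close to $K$. A run of (R) is *$\delta$-lazy* if $J(\theta)J(\hat\theta)^\top$ is $\delta$-close to $K$ for every $\theta$ on the segment from $\theta_0$ to $\hat\theta$. The same $K$ is used in all steps.

Any smooth architecture $g$ with a positive definite initial kernel $K$ is made lazy by the scaling of Chizat et al. (2019),
$$f(\theta)=\gamma^{-1}\big[g(\theta_0+\gamma(\theta-\theta_0))-g(\theta_0)\big],\qquad\gamma\to0 .$$
Indeed, $J$ is then $O(\gamma)$-Lipschitz on bounded sets. A minimizer in (R) satisfies $\lambda\|\hat\theta-\theta_0\|^2\le\|z\|^2$. In (E), the residual decays exponentially while $K_s\succeq K/2$, so the path length remaining after time $s$ is exponentially small in $s$. For bounded targets, both runs are therefore $O(\gamma)$-lazy. For (E) this holds uniformly in $t$, as does the bound $\int_0^t\|K_s-K_t\|\,ds=O(\gamma)$.

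## 4 Main Results

We first treat arbitrary architectures, and then follow the whole distillation sequence for two-layer networks.

### 4.1 Self-Distillation with $\ell_2$ Regularization

Each lazy run deviates from its kernel method by $O(\delta)$, and adding up these errors gives $O(\delta/\alpha)$. Our first result shows that they do not add up.

**Theorem 4.1.** *Let $\delta<1/2$, and suppose that the first $\tau$ runs of (R) are $\delta$-lazy. Then for all weights $\alpha^{(1)},\dots,\alpha^{(\tau)}\in[0,1]$,*
$$\|y^{(\tau)}-\bar y^{(\tau)}\|\le\frac{\delta}{\sqrt{1-2\delta}}\,\|y\| .$$

The initialization may change between steps. For $\delta\le1/3$ the bound keeps all targets in the ball of radius $2\|y\|$, so laziness is only needed there. Thus the formulas of Borup and Andersen (2021) for the training predictions, including the limit $K(K+\frac\lambda\alpha I)^{-1}y$, hold for lazy networks up to $O(\delta)$, however small $\alpha$ is.

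### 4.2 Infinite Number of Steps with Early Stopping

From now on we use (E) with a constant weight $\alpha\in(0,1/2]$, and put $\ell=\log\frac{1-\alpha}{\alpha}$. For a fixed initialization, call $y^{(\infty)}$ an *equilibrium* if the run on $\alpha y+(1-\alpha)y^{(\infty)}$ returns $y^{(\infty)}$. Any limit of the distillation sequence is an equilibrium. For the kernel method, the unique equilibrium is $F(K)y$, where
$$F(\mu)=\frac{1-e^{-t\mu}}{1+e^{\ell-t\mu}} .$$

**Theorem 4.2.** *Let $y^{(\infty)}$ be an equilibrium, let $K_s$ be the kernels along its run, and put*
$$\delta_\alpha=\delta\Big(1+\tfrac12\log\tfrac1\alpha\Big),\qquad \omega=\int_0^t\|K_s-K_t\|\,ds .$$

*(a) If the run is $\delta$-lazy and $\delta_\alpha<1$, then*
$$\|y^{(\infty)}-F(K)y\|\le\frac{\delta_\alpha}{1-\delta_\alpha}\|y\| .$$

*(b) If $\omega<1$, then*
$$\|y^{(\infty)}-F(K_t)y\|\le\frac{2\omega}{1-\omega}\|y\| .$$

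*Furthermore, if $\delta_\alpha\le1/2$ and all runs with $\|z\|\le2\|y\|$ are $\delta$-lazy, then an equilibrium with a $\delta$-lazy run exists.*

By (a), a ground-truth weight as small as $e^{-c/\delta}$ keeps the equilibria close to the kernel prediction. Part (b) does not involve $\alpha$, and $\omega=O(\gamma)$ under lazy scaling. So for smaller weights the equilibrium is still a spectral filter, but of the kernel that the network has learned. The filter rises from $0$ to $1$ over a range of eigenvalues of relative width about $1/\ell$, and can therefore detect changes in the kernel of that relative size.

### 4.3 Feature Learning Beyond the Threshold

We observe $y_i=f_{M^\star}(x_i)+\text{noise}$ for $i=1,\dots,n$, with independent $N(0,\sigma^2)$ noise in each output. The matrix $M^\star\in\mathbb M$ has rank $k$, and its non-zero singular values lie in $[1,2]$. We consider two models with inputs in $\mathbb R^d$.

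- **(L)** There are $d$ outputs, $\mathbb M=\mathbb R^{d\times d}$, and $f_M(x)=Mx$.
- **(Q)** There is one output, $\mathbb M$ is the space of symmetric matrices, and $f_M(x)=(x^\top Mx-\operatorname{tr}M)/\sqrt2$.

In both, the target depends on only $k$ directions of the input. The *risk* of a predictor is its squared $L^2$ distance from $f_{M^\star}$ under $x\sim N(0,I)$. For $f_M$ this is $\|M-M^\star\|_F^2$.

Define the operator $\hat\Sigma$ on $\mathbb M$ by $\langle M,\hat\Sigma M\rangle=\frac1n\sum_i\|f_M(x_i)\|^2$, and call the inputs *isotropic* if $\hat\Sigma=I$. In (L) this means that they are whitened. In (Q) it holds if their empirical moments up to order four are standard Gaussian, which is possible for all large $n$ (Seymour and Zaslavsky, 1984).

By a *kernel method* we mean any estimator whose predictions are linear in $y$. This includes self-distillation of any kernel regression with any fixed real weights. The following bound is standard.

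**Proposition 4.3.** *Let $d\ge2$ and $\hat\Sigma\preceq2I$. Every kernel method has expected risk at least $\frac16\min\{k,\sigma^2d^2/n\}$ for some $M^\star$ as above.*

Our network has width $m$ and weights $A,W\in\mathbb R^{d\times m}$, initialized with independent $N(0,1/m)$ entries. It computes $f_M$ with
$$M=\gamma^{-1}\,\Pi\big(AW^\top-A_0W_0^\top\big),$$
where $\Pi$ is the orthogonal projection onto $\mathbb M$. In (L) this is a two-layer linear network. In (Q) it is a two-layer network with centered quadratic activations, by the identity $4uv=(u+v)^2-(u-v)^2$.

We train $A$ and $W$ by gradient flow on $\frac1{2n}\sum_i\|f_M(x_i)-z_i\|^2$ with learning rate $\gamma^2/2$, which only fixes the unit of time in (E). The kernel $K$ is that of the linear model $M\mapsto f_M$. We write $M^{(\tau)}$ for the result of step $\tau$. Every step restarts from the same initialization.

**Theorem 4.4.** *There are universal constants $C_0,C,c$ such that the following holds in both models. Let $\delta\in(0,1/2]$ and $1\le k\le cd$. Let the inputs be isotropic, and suppose that $\nu=4\sigma\sqrt{d/n}\le1$ satisfies $\nu^2\log(d/\nu)\le c$. Choose*
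$$\gamma^2=\frac\delta9,\qquad t=\frac{C_0\log(d/\nu)}{\gamma^2},\qquad \alpha=\frac1{1+\sqrt d\,e^{t}},\qquad m\ge \frac{Ct^2d^4}{\nu^2}.$$
*Then with probability at least $1-Ce^{-cd}$:*

*(a) the run in every step is $\delta$-lazy;*

*(b) for all $\tau\ge1/\alpha$,*
$$\|M^{(\tau)}-M^\star\|_F^2\le C\,\frac{\sigma^2kd}{n};$$

*(c) the same network trained directly on $y$ has risk at least $c\min\{k,\sigma^2d^2/n\}$ at every training time.*

*If each step draws a new initialization, the conclusions hold for all $\tau\le T$, with additional failure probability at most $2T\exp(-c\nu^2m/(t^2d^3))$.*

The rate in (b) is the minimax order for rank-$k$ matrices (Candès and Plan, 2011). It is reached without explicit regularization, without knowing $k$, and without choosing a step at which to stop. For fixed $\delta$, the width and the number of steps are polynomial in $d/\nu$, although the degree of the latter is of order $1/\delta$.

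The proof tolerates inputs that are only approximately isotropic. For random inputs it gives a smaller, but still polynomial, gain over the kernel rate $d^2/n$.

**Corollary 4.5.** *Consider (L) with $\sigma=k=1$, $d\ge C$ and independent $N(0,I)$ inputs. Keep $\gamma$ and $t$ as above, and take $\alpha=1/(1+d^{1/4}e^t)$. If $m\ge n\ge Cd^2t^3$ and $t\ge1$, then with probability at least $1-Ce^{-cd}$ every run is $\delta$-lazy, and the risk is at most $Ct^2d^{3/2}/n$ for all $\tau\ge1/\alpha$.*

It also shows that the threshold in Theorem 4.2(a) is sharp up to a constant factor.

**Corollary 4.6.** *For every $\delta\in(0,1/2]$ there are a network, data, a training time and a weight with $\delta\log(1/\alpha)\le C$ for which some equilibrium has a $\delta$-lazy run and satisfies $\|y^{(\infty)}-F(K)y\|\ge0.4\|y\|$.*

### 4.4 Illustrative Example

Suppose that two directions have the same initial eigenvalue $1$, and that training raises the eigenvalue of one of them to $1.25$. Ridge regression and a single early-stopped run have concave filters that vanish at zero, so they favor that direction by a factor of at most $1.25$. With $t=16$ and $\ell=18$, in contrast, $F(1)\approx0.12$ and $F(1.25)\approx0.88$.

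Theorem 4.4 is this effect in high dimension. Take (L) with $\sigma=k=1$, $n\approx d^{3/2}$ and $\delta=0.01$. No kernel in the sequence ever moves by more than one percent. The teacher and all kernel methods have risk bounded away from zero. Since $F(1)\le d^{-1/2}$, the kernel theory predicts that self-distillation erases the signal along with the noise. The actual students keep the signal, and their risk is $O(d^{-1/2})$.

## 5 General Activation Functions

The effect does not depend on the activation being linear or quadratic. Let $\phi$ be odd, non-constant and $C^4$, with bounded derivatives of orders one to four. Examples are $\tanh$, $\operatorname{erf}$ and $\sin$. For $\xi\sim N(0,1)$ put $p=\mathbb E\,\phi'(\xi)^2$, $q=\mathbb E\,\phi(\xi)^2$ and $\chi=p+q$. Consider the network
$$x\mapsto\frac{\sqrt d}{\beta\chi m}\sum_{j=1}^m a_j\,\phi\big(w_j^\top x/\sqrt d\big),\qquad a_j,w_j\sim N(0,I_d)\ \text{independent},$$
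with its initial output subtracted. Both layers are trained on the same loss as before, with learning rate $\beta^2\chi m$.

The inputs are the $d$ tokens $\sqrt d\,e_i$, each observed $d$ times, and the test input is a uniformly random token. The data follow (L) with $\sigma=1$ and $M^\star=uv^\top$, where $\|u\|=1$ and $v\in\{\pm d^{-1/2}\}^d$. Thus each token belongs to one of two hidden classes.

**Theorem 5.1.** *Let $d\ge C$. Every kernel method has expected risk at least $1/6$ for some such $M^\star$. For every $\delta>0$, there are $\beta,t>0$ and $\alpha\in(0,1/2]$ such that the following holds for all large $m$ and each such $M^\star$. With probability at least $1-Ce^{-cd}$, every run is $\delta$-lazy, and the risk in every step $\tau\ge1/\alpha$ is at most $C(\log d)^2/d$.*

Here the proof takes $\beta$ small depending on $d$. Unlike Theorem 4.4, it gives no polynomial bound on the width or on the number of steps.

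## 6 Conclusion

We determined when a self-distilled lazy network is a kernel method. With $\ell_2$ regularization it remains one for any number of steps. With early stopping, its equilibria remain kernel methods as long as $\delta\log(1/\alpha)$ is small. Beyond this threshold, self-distillation amplifies feature learning as well as regularization, and networks that never leave the kernel regime can beat every kernel method by a factor of the dimension.

### 6.1 Future Research Directions

The weights in our separations are very small, so the results describe a mechanism and do not give a practical training method. It would be interesting to measure the effect in networks where $\delta$ is of order one. Theorem 4.2 concerns equilibria, and we have not proved that the sequence converges for general architectures. Our separations also use a kernel with a nearly flat non-zero spectrum. Theorem 4.2(b) suggests a similar gain within any cluster of eigenvalues, which would be a natural route to ReLU networks on the sphere.

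## References

Allen-Zhu, Z. and Li, Y. (2023). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. *ICLR*.

Atanasov, A., Bordelon, B., and Pehlevan, C. (2022). Neural networks as kernel learners: The silent alignment effect. *ICLR*.

Borup, K. and Andersen, L. N. (2021). Even your teacher needs guidance: Ground-truth targets dampen regularization imposed by self-distillation. *NeurIPS*.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4).

Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.

Dang, H., Patil, P., and Rinaldo, A. (2026). Optimal unconstrained self-distillation in ridge regression: Strict improvements, precise asymptotics, and one-shot tuning. arXiv:2602.17565.

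Das, R. and Sanghavi, S. (2023). Understanding self-distillation in the presence of label noise. *ICML*.

Dong, B., Hou, J., Lu, Y., and Zhang, Z. (2019). Distillation ≈ early stopping? Harvesting dark knowledge utilizing anisotropic information retrieval for overparameterized neural network. arXiv:1910.01255.

Furlanello, T., Lipton, Z., Tschannen, M., Itti, L., and Anandkumar, A. (2018). Born again neural networks. *ICML*.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2019). Limitations of lazy training of two-layers neural networks. *NeurIPS*.

Hinton, G., Vinyals, O., and Dean, J. (2015). Distilling the knowledge in a neural network. arXiv:1503.02531.

Huang, J. and Yau, H.-T. (2020). Dynamics of deep neural networks and neural tangent hierarchy. *ICML*.

Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.

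Ji, G. and Zhu, Z. (2020). Knowledge distillation in wide neural networks: Risk bound, data efficiency and imperfect teacher. *NeurIPS*.

Kunin, D., et al. (2024). Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning. *NeurIPS*.

Lecoiu, R., Mukherjee, D., and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

Long, P. M. (2021). Properties of the after kernel. arXiv:2105.10585.

Matsubara, T. (1955). A new approach to quantum-statistical mechanics. *Progress of Theoretical Physics*, 14(4).

Mobahi, H., Farajtabar, M., and Bartlett, P. L. (2020). Self-distillation amplifies regularization in Hilbert space. *NeurIPS*.

Pareek, D., Du, S. S., and Oh, S. (2024). Understanding the gains from repeated self-distillation. *NeurIPS*.

Seymour, P. D. and Zaslavsky, T. (1984). Averaging sets: A generalization of mean values and spherical designs. *Advances in Mathematics*, 52(3).

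Tu, Z., Aranguri, S., and Jacot, A. (2024). Mixed dynamics in linear networks: Unifying the lazy and active regimes. *NeurIPS*.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

## A Proofs

### A.1 Proof of Theorem 4.1

Fix a step and write $z,\bar z,\alpha$ for its targets and weight. Let $r=z-f(\hat\theta)$. Stationarity gives $\lambda(\hat\theta-\theta_0)=J(\hat\theta)^\top r$. Also $f(\hat\theta)=\bar J(\hat\theta-\theta_0)$, where $\bar J$ is the average of $J$ over the segment. Hence $(\tilde K+\lambda I)r=\lambda z$, where $\tilde K=\bar JJ(\hat\theta)^\top$ is $\delta$-close to $K$.

It follows that $\tilde K+\lambda I=(K+\lambda I)^{1/2}(I+\Delta')(K+\lambda I)^{1/2}$ with $\|\Delta'\|\le\delta$. With $B=\lambda(K+\lambda I)^{-1}\preceq I$, we obtain
$$r=B^{1/2}(I+\Delta)B^{1/2}z,\qquad\|\Delta\|\le\eta:=\frac{\delta}{1-\delta}.$$

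Let $e_\tau=y^{(\tau)}-\bar y^{(\tau)}$ and $v=z-\bar z=(1-\alpha)e_{\tau-1}$. Then $e_\tau=(I-B)v-B^{1/2}\Delta B^{1/2}z$. The block matrix $[(I-B)^{1/2},\,-B^{1/2}]$ has orthonormal rows, so
$$\|e_\tau\|^2\le\|v\|^2-\|v\|_B^2+\eta^2\big(\|v\|_B+\|\bar z\|_B\big)^2\le\|v\|^2+\kappa\|\bar z\|_B^2 .$$
The last step maximizes over the value of $\|v\|_B$, and $\kappa=\eta^2/(1-\eta^2)=\delta^2/(1-2\delta)$.

The kernel sequence loses the same quantity $\|\bar z\|_B^2$ in squared norm:
$$\|\bar y^{(\tau)}\|^2=\|(I-B)\bar z\|^2\le\|\bar z\|^2-\|\bar z\|_B^2\le\alpha\|y\|^2+(1-\alpha)\|\bar y^{(\tau-1)}\|^2-\|\bar z\|_B^2 .$$
Therefore $V_\tau=\|e_\tau\|^2+\kappa\|\bar y^{(\tau)}\|^2$ satisfies $V_\tau\le\alpha\kappa\|y\|^2+(1-\alpha)V_{\tau-1}$. Since $V_0=\kappa\|y\|^2$, induction gives $V_\tau\le\kappa\|y\|^2$. ∎

### A.2 Proof of Theorem 4.2

The residual $r(s)=z-f(\theta_s)$ satisfies $r'=-K_sr$ and $r(0)=z$. The equilibrium condition $z=\alpha y+(1-\alpha)(z-r(t))$ is equivalent to $r(0)+e^\ell r(t)=y$. Thus $u(s)=e^{\ell s/t}r(s)$ solves
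$$u'=-(K_s-\ell/t)\,u,\qquad u(0)+u(t)=y. \tag{1}$$
Let $\bar u$ solve (1) with a constant kernel $\bar K\succeq0$ in place of $K_s$. Then $\bar u(0)=\alpha y+(1-\alpha)F(\bar K)y$. So $v=u-\bar u$ satisfies
$$\|y^{(\infty)}-F(\bar K)y\|\le2\|v(0)\|,\qquad v'+(\bar K-\ell/t)v=(\bar K-K_s)u,\qquad v(t)=-v(0).$$

We work in an eigenbasis of $\bar K$. For an eigenvalue $\mu$, put $a=\mu-\ell/t$ and
$$\Gamma(s)=\frac{e^{-as}}{1+e^{-at}}\quad(0\le s\le t),\qquad \Gamma(s)=-\Gamma(s+t)\quad(-t\le s<0).$$
In that coordinate $\bar u(s)=\Gamma(s)y$. The solution of $v'+av=h$ with $v(t)=-v(0)$ is $v(s)=\int_0^t\Gamma(s-s')h(s')\,ds'$. We have $|\Gamma|\le1$ and
$$\mu\int_0^t\Gamma(s)^2\,ds=\Big(a+\frac\ell t\Big)\frac{\tanh(at/2)}{2a}\le Q:=\frac12+\frac\ell4 . \tag{2}$$

*Part (b).* Take $\bar K=K_t$. Since $|\Gamma|\le1$, we get $\sup_s\|v\|\le\omega\sup_s\|u\|\le\omega(\|y\|+\sup_s\|v\|)$. This proves (b).

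*Part (a).* Take $\bar K=K$. By laziness, $(K-K_s)u=K^{1/2}g$ with $\|g(s)\|\le\delta\|K^{1/2}u(s)\|$. With norms in $L^2[0,t]$, (2) and Cauchy–Schwarz give
$$\|K^{1/2}\bar u\|_{L^2}\le\sqrt Q\,\|y\|,\qquad\|v(0)\|\le\sqrt Q\,\|g\|_{L^2}.$$

Expand $v$ and $g$ in the orthogonal basis $e^{i\zeta_js}$, where $\zeta_j=(2j+1)\pi/t$ and $j\in\mathbb Z$. Because $v(t)=-v(0)$, integration by parts leaves no boundary term, and $(a+i\zeta_j)\hat v_j=\sqrt\mu\,\hat g_j$. Since $|\zeta_j|\ge\pi/t$,
$$\frac{\mu}{|a+i\zeta_j|}\le\frac{|a|+\ell/t}{|a+i\zeta_j|}\le1+\frac\ell\pi .$$
By Parseval's identity, $\|K^{1/2}v\|_{L^2}\le(1+\ell/\pi)\|g\|_{L^2}$. Hence $\|g\|_{L^2}\le\delta\sqrt Q\|y\|+\delta_\alpha\|g\|_{L^2}$, and
$$\|v(0)\|\le\frac{\delta Q}{1-\delta_\alpha}\|y\|\le\frac{\delta_\alpha}{2(1-\delta_\alpha)}\|y\| . \tag{3}$$
This proves (a).

*Existence.* For $\|z\|\le2\|y\|$, let $\Phi(z)$ be the time-$t$ solution operator of $r'=-K_sr$, with $K_s$ taken from the run on $z$. It is continuous in $z$. The bound (3) holds for every solution of (1), with any right-hand side in place of $y$. Taking the right-hand side $0$ shows that $I+e^\ell\Phi(z)$ is invertible. Taking $y$ shows that $z\mapsto(I+e^\ell\Phi(z))^{-1}y$ maps the ball into itself. Brouwer's theorem gives a fixed point, which satisfies the equilibrium condition. ∎

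### A.3 Proof of Proposition 4.3

Let $(u_i)_{i\le k}$ and $(v_i)_{i\le k}$ be independent, uniformly random orthonormal systems. In (L) take $M^\star=\sum_iu_iv_i^\top$, so that $\mathbb E\langle M^\star,B\rangle^2=k\|B\|_F^2/d^2$. In (Q) take $M^\star=\sum_i\pm u_iu_i^\top$ with independent random signs, so that for symmetric $B$,
$$\mathbb E\langle M^\star,B\rangle^2=k\,\frac{2\|B\|_F^2+(\operatorname{tr}B)^2}{d(d+2)}\ge \frac{k\|B\|_F^2}{d^2}.$$
In both cases the prior is centered with covariance $\mathcal C\succeq(k/d^2)I$. The average risk of a linear estimator depends on the prior only through $\mathcal C$. It is therefore at least the Bayes risk under $N(0,\mathcal C)$, which is
$$\operatorname{tr}\big(\mathcal C^{-1}+n\hat\Sigma/\sigma^2\big)^{-1}\ge\frac{d^2/2}{d^2/k+2n/\sigma^2}\ge\frac16\min\{k,\sigma^2d^2/n\}.\qquad∎$$

### A.4 An Ideal Network and Its Distillation Sequence

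Let $Y\in\mathbb M$ be the least squares estimate of $M^\star$. Up to an additive constant, the loss in step $\tau$ is $\frac12\langle M-Z^{(\tau)},\hat\Sigma(M-Z^{(\tau)})\rangle$, where
$$Z^{(1)}=Y,\qquad Z^{(\tau+1)}=\alpha Y+(1-\alpha)M^{(\tau)}.$$

For $\gamma\le1$, we compare each run with the flow of Tu et al. (2024),
$$\dot M^\circ_s=\mathcal K(M_s^\circ)(Z-M^\circ_s),\quad M^\circ_0=0,\qquad \mathcal K(M)R=\tfrac12\Big(\sqrt{I+\gamma^2MM^\top}\,R+R\sqrt{I+\gamma^2M^\top M}\Big).$$
Its solution has the singular vectors of $Z$. The singular value $\xi_s$ belonging to a singular value $z$ of $Z$ obeys
$$\dot\xi_s=\kappa_s(z-\xi_s),\qquad\kappa_s=\sqrt{1+\gamma^2\xi_s^2}.$$
In particular $z(1-e^{-s})\le\xi_s\le z$, and so
$$R_s^\circ:=Z-M_s^\circ=L_sZ\quad\text{for a matrix }L_s\text{ with }\|L_s\|\le e^{-s}. \tag{4}$$
The final residual is $R_t^\circ=\rho(Z)$. Here $\rho$ acts on singular values by $\rho(z)=ze^{-\vartheta(z)}$, with $\vartheta(z)=\int_0^t\kappa_s\,ds$. Put $b=\gamma^2t$.

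**Lemma A.1.** *Let $G\ge2$, $0<\nu\le1$ and $b\ge C_0\log(G/\nu)$, with $C_0$ a large universal constant. Then*

*(i) $0\le\rho(z)\le e^{-t}z$ and $\rho'(z)\le e^{-t}$ for $z\ge0$;*

*(ii) $\rho(z)\ge e^{-t}z/2$ and $\rho'(z)\ge0$ for $0\le z\le b^{-1/2}$;*

*(iii) $\rho(z)\le e^{-t}\nu/G$ and $\rho'(z)\ge-e^{-t}\nu/G$ for $1/2\le z\le3$.*

*Proof.* Differentiating the flow shows that $u_s=\kappa_s^{-1}\partial_z\xi_s$ satisfies $\dot u_s=1-\kappa_su_s$ and $u_0=0$. Hence $0\le u_s\le1$, and
$$0\le\vartheta'(z)=\gamma^2\int_0^t\xi_su_s\,ds\le bz .$$
As $\vartheta(0)=t$, this gives $t\le\vartheta(z)\le t+bz^2/2$. Since $\rho'=e^{-\vartheta}(1-z\vartheta')$, claims (i) and (ii) follow.

For $z\ge1/2$ and $s\ge1$ we have $\xi_s\ge1/4$, so $\kappa_s\ge1+\gamma^2/40$. Thus $\vartheta(z)\ge t+(b-1)/40$. Claim (iii) follows because $9be^{-(b-1)/40}\le\nu/G$ when $C_0$ is large. ∎

Define the ideal distillation sequence, and its distance from the actual one, by
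$$X^{(1)}=Y,\qquad X^{(\tau+1)}=\alpha Y+(1-\alpha)\big(X^{(\tau)}-\rho(X^{(\tau)})\big),\qquad E_\tau=\|Z^{(\tau)}-X^{(\tau)}\|_F .$$
The next lemma shows that the ideal sequence removes the noise, and that it is stable under errors that are small relative to $e^{-t}$.

**Lemma A.2.** *In the setting of Lemma A.1, suppose that $\|Y-M^\star\|\le\nu$ and $\nu\sqrt b\le1/100$. Let*
$$\alpha=\frac1{1+Ge^t},\qquad\bar E=\frac1{100\,G\sqrt b},\qquad \Lambda=G\sqrt k+\nu\sqrt d .$$
*Then $E_\tau\le\bar E$ implies $\|Z^{(\tau)}\|\le3$ and $\|Z^{(\tau)}\|_F\le2\|X^{(\tau)}\|_F$. Suppose further that $12\eta\Lambda\le\bar E$, and that every step with $E_\tau\le\bar E$ satisfies*
$$\big\|M^{(\tau)}-Z^{(\tau)}+\rho(Z^{(\tau)})\big\|_F\le e^{-t}\Big(\eta\|X^{(\tau)}\|_F+\frac{E_\tau}{4G}\Big). \tag{5}$$
*Then $E_\tau\le12\eta\Lambda$ for all $\tau$, and for $\tau\ge1/\alpha$,*
$$\|M^{(\tau)}-M^\star\|_F\le C\big(\nu\sqrt k+\nu\sqrt d/G+\eta\Lambda\big). \tag{6}$$

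*Proof.* We use repeatedly that $(1-\alpha)e^{-t}=G\alpha$. Put $\pi_\tau=(1-G\alpha/2)^{\tau-1}$, so that $\sum_{\tau\ge1} G\alpha\pi_\tau=2$.

*The ideal sequence.* By Weyl's inequality, $Y$ has $k$ singular values in $[1-\nu,2+\nu]$ and the rest in $[0,\nu]$. The matrix $X^{(\tau)}$ has the singular vectors of $Y$, and its singular value $x_\tau$ belonging to a singular value $x$ of $Y$ lies in $[0,x]$.

For the $k$ large ones, (iii) gives $x-x_{\tau+1}\le(1-\alpha)(x-x_\tau)+\alpha\nu$ whenever $x_\tau\ge1/2$. By induction, $x-x_\tau\le\nu$. For the others, (ii) gives $x_{\tau+1}\le\alpha x+(1-G\alpha/2)x_\tau$, so $x_\tau\le\nu(2/G+\pi_\tau)$. With $[Y]_k$ the best rank-$k$ approximation of $Y$, we get
$$\|X^{(\tau)}-[Y]_k\|_F\le\nu\sqrt k+\nu\sqrt d\,(2/G+\pi_\tau),\qquad \tfrac12\le\|X^{(\tau)}\|_F\le3\sqrt k+\nu\sqrt d\,(2/G+\pi_\tau). \tag{7}$$
Since $\|X^{(\tau)}\|\le2+\nu$, the first claim of the lemma follows.

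*Stability.* Assume $E_\tau\le\bar E$. The singular values of $Z^{(\tau)}$ and $X^{(\tau)}$ then lie in $[0,a]\cup[1/2,3]$, where
$$a=\nu\min\{1,\,2/G+\pi_\tau\}+E_\tau\le\min\{1/4,\,b^{-1/2}\}.$$
Extend $\rho$ to an odd function, and consider its difference quotients between points of $[-3,-1/2]\cup[-a,a]\cup[1/2,3]$. By (i) they are at most $1$. They are bounded below as follows:

- by $0$ within $[-a,a]$, and between the two outer intervals;
- by $-e^{-t}\nu/G$ within one outer interval;
- by $-4ae^{-t}$ between $[-a,a]$ and an outer interval.

So the difference quotients of $g(z)=z-\rho(z)$ on this set lie in $[0,\,1+e^{-t}(\nu/G+4a)]$.

For symmetric matrices $S,S'$ with eigenpairs $(\mu_i,u_i)$ and $(\mu_j',u_j')$,
$$\|g(S)-g(S')\|_F^2=\sum_{i,j}\langle u_i,u_j'\rangle^2\big(g(\mu_i)-g(\mu'_j)\big)^2 .$$
Apply this formula, for $g$ and for the identity function, to the dilations $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ of $Z^{(\tau)}$ and $X^{(\tau)}$. It gives
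$$(1-\alpha)\|g(Z^{(\tau)})-g(X^{(\tau)})\|_F\le\big(1-\alpha+9\alpha\nu+4G\alpha E_\tau+4\nu G\alpha\pi_\tau\big)E_\tau .$$
Since $9\nu+4G\bar E\le1/4$, adding (5) yields
$$E_{\tau+1}\le\big(1-\alpha/2+4\nu G\alpha\pi_\tau\big)E_\tau+G\alpha\eta\|X^{(\tau)}\|_F .$$

A product of $j$ consecutive factors in this recursion is at most $(1-\alpha/2)^je^{16\nu}\le2(1-\alpha/2)^j$. As $E_1=0$, (7) gives
$$E_{\tau+1}\le2\eta\big[2(3G\sqrt k+2\nu\sqrt d)+2\nu\sqrt d\big]=12\eta\Lambda\le\bar E,$$
provided that $E_1,\dots,E_\tau\le\bar E$. This closes the induction.

*The risk.* We have $(1-\alpha)(M^{(\tau)}-M^\star)=Z^{(\tau+1)}-M^\star-\alpha(Y-M^\star)$. Here $\alpha\le1/G\le1/2$ and $\|Y-M^\star\|_F\le\nu\sqrt d$. The matrix $[Y]_k-M^\star$ has rank at most $2k$ and operator norm at most $2\nu$. Finally, $\pi_{\tau+1}\le e^{-G/2}\le2/G$ for $\tau\ge1/\alpha$. Together with (7), this proves (6). ∎

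### A.5 Proofs of Theorem 4.4 and Its Corollaries

Stack the weights as $U=\left(\begin{smallmatrix}A\\W\end{smallmatrix}\right)\in\mathbb R^{2d\times m}$. The first half of the next proof rederives the approximation of Tu et al. (2024) in the form we need. The second half shows that its error decays almost as fast as the residual. This is why the width need not be polynomial in $1/\alpha$.

**Lemma A.3.** *Let $\gamma\le1$, $\|\hat\Sigma-I\|\le\varepsilon$ and $\|U_0U_0^\top-I\|\le\varepsilon$. Let $Z\in\mathbb M$ satisfy $\|Z\|\le3$ and $\varepsilon(1+\|Z\|_F)\le c$. Then the run on $Z$ is $(8\gamma^2+C\varepsilon)$-lazy, and for all $s\ge0$,*
$$\|M_s-M_s^\circ\|_F\le C\varepsilon\,s\,e^{-(1-C\varepsilon)s}\|Z\|_F .$$

*Proof.* We argue up to the first time at which $\|M_s\|=4$. With $H=\hat\Sigma(Z-M)$, the flow is
$$\dot U=\frac\gamma2\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}U,\qquad \dot M=\hat{\mathcal K}_sH,\qquad\hat{\mathcal K}_sR=\tfrac12\Pi\big(AA^\top R+RWW^\top\big).$$

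*The kernel.* Write $U_s=g_sU_0$, where $g_s$ solves the first equation with $g_0=I$. The matrix $S=\operatorname{diag}(I,-I)$ anticommutes with the generator, so $g^\top Sg=S$. Hence $\Omega=gg^\top$ satisfies $S\Omega S=\Omega^{-1}$.

The block diagonal and off-diagonal parts of $\Omega$ are therefore $(\Omega+\Omega^{-1})/2$ and $(\Omega-\Omega^{-1})/2$, whose squares differ by $I$. If $P$ is the upper right block of $\Omega$, its diagonal blocks are thus $\sqrt{I+PP^\top}$ and $\sqrt{I+P^\top P}$. In (Q), $g$ commutes with the exchange of the two blocks, so $P$ is symmetric.

Now $\|UU^\top-\Omega\|\le\varepsilon\|\Omega\|$, which gives $\|P-\gamma M\|\le\varepsilon\|\Omega\|+\varepsilon$. Together with $\|\Omega\|\le1+2\|P\|$, this shows that $\|\Omega\|\le C$. The matrix square root is Lipschitz in operator norm on matrices $\succeq I$, so
$$\|\hat{\mathcal K}_s-\mathcal K(M_s)\|\le C\varepsilon,\qquad\|\hat{\mathcal K}_s-I\|\le8\gamma^2+C\varepsilon .$$
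With $\mathcal XM=(f_M(x_i))_{i\le n}$, we have $K_s=\frac1n\mathcal X\hat{\mathcal K}_s\mathcal X^*$ and $K=\frac1n\mathcal X\mathcal X^*$. So the second bound gives laziness.

*The error.* We can write $\dot M=(\mathcal K(M)+\mathcal E_s)(Z-M)$ with $\|\mathcal E_s\|\le C\varepsilon$. Then $D=M-M^\circ$ satisfies
$$\dot D=-(\mathcal K(M)+\mathcal E_s)D+\big(\mathcal K(M)-\mathcal K(M^\circ)+\mathcal E_s\big)R_s^\circ .$$
The function $\sqrt{1+\gamma^2x^2}$ is $\gamma$-Lipschitz. The eigenvector formula from the previous proof, applied to the dilations of $M$ and $M^\circ$, therefore gives
$$\|(\mathcal K(M)-\mathcal K(M^\circ))R\|_F\le\gamma\|D\|_F\|R\| .$$
Using $\mathcal K(M)\succeq I$ and (4), we find
$$\frac{d}{ds}\|D\|_F\le(-1+C\varepsilon+3e^{-s})\|D\|_F+C\varepsilon e^{-s}\|Z\|_F .$$
Grönwall's inequality gives the stated bound. That bound is less than $1$, and $\|M^\circ_s\|\le3$, so $\|M_s\|$ never reaches $4$. ∎

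We use the following fact (Vershynin, 2012, Corollary 5.35). With probability at least $1-2e^{-x^2/2}$, the singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$.

**Proof of Theorem 4.4.** Take $G=\sqrt d$ and $\varepsilon=c_1\nu/(td^{3/2})$, with $c_1$ small. The matrix $Y-M^\star$ is $\sigma/\sqrt n$ times a standard Gaussian vector in $\mathbb M$. By the fact above and a $\chi^2$ tail bound, with probability at least $1-Ce^{-cd}$,
$$\|Y-M^\star\|\le\nu,\qquad\|Y-M^\star\|_F^2\ge\nu^2d/64 .$$
Since $m\ge Cd/\varepsilon^2$, each initialization satisfies $\|U_0U_0^\top-I\|\le\varepsilon$ except with probability $2e^{-c\varepsilon^2m}$. For new initializations we take a union bound over the steps.

Whenever $E_\tau\le\bar E$, we have $\|Z^{(\tau)}\|_F\le3\sqrt d$, so Lemma A.3 applies. It gives (5) with $\eta=C\varepsilon t$. Then
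$$\eta\Lambda\le Cc_1\nu\sqrt k/d\le Cc_1\nu/\sqrt d\le\bar E/12$$
for small $c_1$, because $\nu\sqrt b\le1/100$. So Lemma A.2 applies, and (6) is at most $C\nu\sqrt k$. This proves (b). As $C\varepsilon\le1/t\le\gamma^2$, every run is $9\gamma^2$-lazy, which proves (a).

For (c), consider the ideal flow on $Z=Y$ at time $s$, and put $a=1-e^{-s}$. Since $1\le\kappa_s\le4$, we have $az\le\xi_s\le4az$. Mirsky's inequality states that
$$\|M_s^\circ-M^\star\|_F^2\ge\sum_i\big(\varsigma_i(M_s^\circ)-\varsigma_i(M^\star)\big)^2 .$$
If $a\le1/24$, then $\|M_s^\circ\|\le1/2$ and the sum is at least $k/4$. Otherwise, by Weyl's inequality, it is at least
$$a^2\sum_{i>k}\varsigma_i(Y)^2\ge a^2\sum_{i>2k}\varsigma_i(Y-M^\star)^2\ge a^2\nu^2(d/64-2k)\ge c\nu^2d .$$
By Lemma A.3, $\|M_s-M_s^\circ\|_F\le Cc_1\nu/d$ for all $s$. For small $c_1$ this is at most half of the resulting lower bound on $\|M_s^\circ-M^\star\|_F$. ∎

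**Proof of Corollary 4.5.** Here $Y-M^\star=n^{-1/2}\,\Xi\,(\frac1n\sum_ix_ix_i^\top)^{-1/2}$, with $\Xi$ a standard Gaussian matrix. With the stated probability, $\|Y-M^\star\|\le\nu$, and the conditions of Lemma A.3 on $\hat\Sigma$ and $U_0$ hold with $\varepsilon=C\nu$.

Take $G=d^{1/4}$. The assumption $n\ge Cd^2t^3$ makes $\nu\sqrt d\,t^{3/2}$ smaller than any prescribed constant. Since $b\le t$, Lemma A.3 gives $\delta$-laziness and (5) with $\eta=C\nu t$, and we have $\Lambda\le2G$ and $12\eta\Lambda\le\bar E$. The bound (6) is then at most $C\nu td^{1/4}$. ∎

**Proof of Corollary 4.6.** Take (L) with $d=n=1$ and $x=y=1$, so that $K=Y=M^\star=1$. Let $G=2$, let $\nu$ be a small universal constant, and put $b=C_0\log(2/\nu)$, $\gamma^2=\delta/9$ and $\alpha=1/(1+2e^t)$. Then $\delta\log(1/\alpha)\le9b+1$ and $F(1)\le1/3$.

Choose an initialization with $\varepsilon$ small enough. By Lemmas A.2 and A.3, $Z^{(\tau)}\in[0.9,1.1]$ for all large $\tau$. The map $Z^{(\tau)}\mapsto Z^{(\tau+1)}$ is continuous. It has a fixed point $z$ in this interval, since otherwise its increments there would have one sign and be bounded away from zero. The equilibrium $y^{(\infty)}=(z-\alpha)/(1-\alpha)$ is at least $0.8$, and its run is $\delta$-lazy by Lemma A.3. ∎

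### A.6 Proof of Theorem 5.1

On the $d$ tokens, any predictor has the form $x\mapsto Mx$, and its risk is $\|M-M^\star\|_F^2$. The inputs are isotropic. For uniformly random $u$ and $v$, the matrix $uv^\top$ has covariance $I/d^2$, so the proof of Proposition 4.3 gives the lower bound.

For the upper bound we verify (5). Put $\gamma^2=4p\beta^2$. The notation $O_d(\cdot)$ hides constants that depend on $d$ and $\phi$, but not on $s$, $m$, $\beta$, or on $Z$ with $\|Z\|\le3$.

*The kernel.* For one neuron $(a,w)$, let $h_i=\phi(w_i)$ and $\psi_i=\phi'(w_i)^2$, where $w_i$ now denotes the $i$-th coordinate of $w$. For a matrix $R$, let $\partial_R$ denote differentiation along the vector field
$$\dot a=Rh,\qquad\dot w_i=(R_i^\top a)\,\phi'(w_i).$$
During training, each neuron follows $\beta$ times this field, with $R=R(s)=Z-M_s$.

Write $\langle\cdot\rangle_s$ for the average over neurons at time $s$. Then $\dot M=\hat{\mathcal K}_sR(s)$ with $\hat{\mathcal K}_s=\langle\mathsf k\rangle_s$, where the operator $\mathsf k=\mathsf k(a,w)$ is given by
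$$(\mathsf kR)_i=\chi^{-1}\big((Rhh^\top)_i+\psi_i\,aa^\top R_i\big).$$
Since $\phi$ is odd, $\mathbb E\,\mathsf k=I$. Since $\partial_R\mathsf k$ is odd in $a$, we have $\mathbb E\,\partial_R\mathsf k=0$.

*The second derivative.* Put $c_i=Z_i^\top a$ and $\zeta_i=\zeta(w_i)$, where $\zeta=2\phi'^2\phi''$ is odd. Then
$$\partial_Za=Zh,\qquad\partial_Zh_i=\psi_ic_i,\qquad\partial_Z\psi_i=\zeta_ic_i,\qquad\partial_Zc_i=(Z^\top Zh)_i .$$
Hence $\partial_Z^2h_i=\psi_i(Z^\top Zh)_i+\zeta_ic_i^2$. For $i\ne j$, independence and oddness give
$$\mathbb E\,\partial_Z^2(h_ih_j)=(2p^2+2pq)(Z^\top Z)_{ij}.$$
For $i=j$ the expectation is $O(\|Z_i\|^2)$.

Next, $\partial_Z^2a=Z\operatorname{diag}(\psi)Z^\top a$, so
$$\mathbb E\big[\psi_i\,\partial_Z^2(aa^\top)\big]=2Z\,\mathbb E\big[\psi_i(hh^\top+\operatorname{diag}\psi)\big]Z^\top=2p\chi ZZ^\top+O(\|Z_i\|^2).$$
The other two terms of $\mathbb E\,\partial_Z^2(\psi_iaa^\top)$ are
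$$4\,\mathbb E[\zeta\phi]\,Z_iZ_i^\top\qquad\text{and}\qquad\mathbb E[\zeta\phi]\,\|Z_i\|^2I+\mathbb E[\zeta'\phi']\big(\|Z_i\|^2I+2Z_iZ_i^\top\big).$$
Altogether,
$$(\mathbb E\,\partial_Z^2\mathsf k)R=2p\,(ZZ^\top R+RZ^\top Z)+\mathcal E_ZR, \tag{8}$$
where $\mathcal E_Z$ multiplies the $i$-th column of $R$ by a matrix of norm at most $C\|Z_i\|^2$.

*Expansion in $\beta$.* Consider the averages $\langle\mathsf k\rangle_0$, $\langle\partial_R\mathsf k\rangle_0$ and $\langle\partial_R\partial_{R'}\mathsf k\rangle_0$, with $R,R'$ in a fixed basis. We require that they are within $\beta^3$ of their expectations, and that $\langle(1+\|a\|+\|w\|)^5\rangle_0$ is at most twice its expectation. By the law of large numbers, this has probability at least $1-e^{-d}$ for large $m$.

As long as $\hat{\mathcal K}_s\succeq I/2$, we have $\|R(s)\|_F\le e^{-s/2}\|Z\|_F$. The vector field has linear growth, so the norm of each neuron grows by a factor $O_d(1)$. The derivatives of $\mathsf k$ of order at most three along these fields grow at most like the fifth power of that norm. Their averages therefore remain $O_d(1)$ for directions of unit norm.

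From $\frac d{ds}\langle\,\cdot\,\rangle_s=\beta\langle\partial_{R(s)}\,\cdot\,\rangle_s$ we first get $\hat{\mathcal K}_s=I+O_d(\beta)$. For small $\beta$, the condition $\hat{\mathcal K}_s\succeq I/2$ thus holds for all $s$, the run is $\delta$-lazy, and $R(s)=e^{-s}Z+O_d(\beta e^{-s/2})$. Using the same identity twice more gives
$$\hat{\mathcal K}_s=\langle\mathsf k\rangle_0+\beta\int_0^s\langle\partial_{R(s_1)}\mathsf k\rangle_0\,ds_1+\beta^2\int_0^s\!\!\int_0^{s_1}\langle\partial_{R(s_2)}\partial_{R(s_1)}\mathsf k\rangle_0\,ds_2\,ds_1+O_d(\beta^3),$$
and hence
$$\hat{\mathcal K}_s=I+\tfrac12\beta^2(1-e^{-s})^2\,\mathbb E\,\partial_Z^2\mathsf k+O_d(\beta^3).$$

The ideal flow has $M_s^\circ=(1-e^{-s})Z+O_d(\gamma^2)$, so
$$\mathcal K(M_s^\circ)R=R+\tfrac14\gamma^2(1-e^{-s})^2(ZZ^\top R+RZ^\top Z)+O_d(\gamma^4\|R\|_F).$$
By (8) and $\gamma^2=4p\beta^2$, the main terms agree, and
$$\hat{\mathcal K}_s-\mathcal K(M_s^\circ)=\tfrac12\beta^2(1-e^{-s})^2\mathcal E_Z+O_d(\gamma^3). \tag{9}$$

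*Verification of (5).* Take
$$\nu=\frac4{\sqrt d},\qquad b=C_0\log d,\qquad G=\frac{c_2\sqrt d}{\log d},\qquad t=\frac b{\gamma^2},\qquad\alpha=\frac1{1+Ge^t},$$
with $c_2$ small. With probability at least $1-Ce^{-cd}$ we have $\|Y-M^\star\|\le\nu$. Then the columns of $Y$ have norm at most $5/\sqrt d$. The same holds for $X^{(\tau)}$, which equals $LY$ for some $L$ with $\|L\|\le1$.

Suppose $E_\tau\le\bar E$, and let $Z=Z^{(\tau)}$. Then
$$\max_i\|Z_i\|\le\frac5{\sqrt d}+\bar E,\qquad\Big(\sum_i\|Z_i\|^6\Big)^{1/2}\le C\Big(\frac{\|X^{(\tau)}\|_F}{d}+E_\tau^3\Big).$$
For large $d$ and small $\gamma$, the first bound and (9) give $\hat{\mathcal K}_s\succeq(1-\gamma^2/b)I=(1-1/t)I$.

The difference $D=M-M^\circ$ satisfies $\dot D=-\hat{\mathcal K}_sD+(\hat{\mathcal K}_s-\mathcal K(M_s^\circ))R_s^\circ$. By (4), the $i$-th column of $R_s^\circ$ has norm at most $e^{-s}\|Z_i\|$. Integrating and using (9), we obtain
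$$e^t\|D_t\|_F\le Cb\Big(\frac{\|X^{(\tau)}\|_F}{d}+E_\tau^3\Big)+O_d(\gamma).$$
Since $\|X^{(\tau)}\|_F\ge1/2$, the last term is absorbed into the first for small $\gamma$. Also $Cb\bar E^2\le1/(4G)$ for large $d$. Hence (5) holds with $\eta=Cb/d$.

Finally, $\Lambda=G+4\le2G$, so the condition $12\eta\Lambda\le\bar E$ reduces to $Cb^{3/2}G^2\le d$. This holds for small $c_2$. Lemma A.2 now shows that $\|Z^{(\tau)}\|\le3$ in every step, so every run is $\delta$-lazy. For $\tau\ge1/\alpha$ it gives
$$\|M^{(\tau)}-M^\star\|_F\le C\Big(\frac1{\sqrt d}+\frac1G+\frac{bG}{d}\Big)\le\frac{C\log d}{\sqrt d}.\qquad∎$$
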